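\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\eps{\epsilon}

\title{A Simple Fully Polynomial Time Approximation Scheme for the Replenishment Storage Problem with Constant Joint Cycle Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Replenishment Storage problem (RSP), $n$ items are consumed at constant rates and reordered periodically at integer times. The reorders are to be staggered so that the peak of the total inventory is as small as possible. Hochbaum and Rao proved that if the joint cycle length $k$ is constant, then the problem has a Fully Polynomial Time Approximation Scheme (FPTAS), which finds a $(1+\eps)$-approximation in time $O(n^{k+1}/\eps^k)$ for $0<\eps\le 1$. We give a short, self-contained proof of this theorem, with the same running time. The proof applies the classical trimming technique directly to the inventory levels. It uses no integer program and no structural property of optimal schedules. Under the same assumptions, a variant runs in time $O(n/\eps^{2k})$.
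\end{abstract}

\section{Introduction}

When several periodically reordered items share a warehouse, the space they need depends on how their deliveries are offset from one another. The Replenishment Storage problem (RSP) asks for the offsets that need the least space.

There are $n$ items. Item $i$ has a cycle length $k_i$ and a reorder size $s_i$, both positive integers. It receives $s_i$ units once every $k_i$ time units, and uses them up at a constant rate by the next delivery. We choose the integer time of the first delivery of each item, and we wish to minimize the largest total inventory. The total inventory is periodic with period $k=\mathrm{lcm}(k_1,\ldots,k_n)$, the \emph{joint cycle length}. The case in which all the $k_i$ are equal is called \emph{single-cycle}, and the general case is called \emph{multi-cycle}.

Because the RSP is NP-hard \cite{Hall}, one looks for approximation algorithms. A Polynomial Time Approximation Scheme (PTAS) finds, for each fixed $\eps>0$ and in polynomial time, a solution of value at most $1+\eps$ times the optimum. It is a Fully Polynomial Time Approximation Scheme (FPTAS) if its running time is also polynomial in $1/\eps$. The main theorem of Hochbaum and Rao \cite{HR20} is that the multi-cycle RSP has an FPTAS when $k$ is constant. This paper gives a simpler proof of that theorem.

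\subsection{Related Literature}

Hall \cite{Hall} proved that the single-cycle RSP is NP-hard already for $k=2$, and gave a $(1+2/k)$-approximation algorithm for it. Hochbaum and Rao \cite{HR19} proved strong NP-hardness when $k$ is part of the input. For constant $k$ they gave a pseudo-polynomial algorithm and, in the single-cycle case, an FPTAS with running time $O(n/\eps^{2k})$; see also the correction and simplification in \cite{HRerr}. Their multi-cycle FPTAS \cite{HR20} takes time $O(n^{k+1}/\eps^k)$. More recently, Alon and Segev \cite{AS} studied the problem under the name of inventory staggering. They obtained PTASs for several classes in which $k$ need not be constant, including polynomially bounded, nested and pairwise coprime cycle lengths.

The technique used here is classical. It runs a dynamic program and keeps only one state in each cell of a grid. This goes back to the approximation schemes of Ibarra and Kim \cite{IK}, Sahni \cite{Sahni}, and Horowitz and Sahni \cite{HS}, and Woeginger \cite{Woeginger} made it into a general framework. The closest arguments to ours are those of \cite{Sahni,HS} for minimizing the makespan on a constant number of machines. Our $k$ inventory levels play the role of their machine loads. For that scheduling problem, Jansen and Porkolab \cite{JP} gave a scheme whose running time is linear in $n$. Merging approximate lists in pairs, as we do in Section~\ref{sec:linear}, is a standard device for knapsack and subset sum problems; see for example \cite{Chan,WC}.

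\subsection{Contributions}

The proof in \cite{HR20} begins with three lemmas from \cite{HR19}. They shift the peak to time $k$, express this requirement by ``cascading'' constraints, and replace the peak by a linear objective. The resulting integer program is scaled, and is then solved by the pseudo-polynomial algorithm of \cite{HR19}. The scaled solution may violate the original constraints, so the analysis introduces a relaxed program and bounds the errors in the constraints and in the objective separately.

Our contribution is the observation that this reformulation can be dispensed with. If the state of the dynamic program is the vector of inventory levels itself, then there are no constraints to preserve. Only two facts about the RSP are needed: inventories add up over the items, and the inventory of an item at an integer time lies between its demand rate and $k$ times that rate. The approximation bound is then a single induction. This proves the theorem of \cite{HR20} by a different algorithm, for the same instances and with the same guarantee and running time (Theorem~\ref{thm:main}). No cited result is used in the proofs.

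As a by-product, the same trimming step gives a multi-cycle FPTAS with running time $O(n/\eps^{2k})$ for constant $k$ and $0<\eps\le1$ (Theorem~\ref{thm:linear}). Hochbaum and Rao call their single-cycle bound of this form fixed-parameter tractable in $k$, and ask for a multi-cycle counterpart \cite{HR20}. Theorem~\ref{thm:linear} answers the question in that sense: the exponent of $n$ does not depend on $k$, although the exponent of $1/\eps$ does. Table~\ref{table:summary} compares the running times.

\begin{table}[ht]
\centering
\caption{Running times of FPTASs for the RSP, for constant $k$ and $0<\eps\le1$.}
\label{table:summary}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Problem & Running time & Source\\
\hline
single-cycle & $O(n/\eps^{2k})$ & \cite{HR19,HRerr}\\
multi-cycle & $O(n^{k+1}/\eps^{k})$ & \cite{HR20}; simpler proof in Theorem~\ref{thm:main}\\
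multi-cycle & $O(n/\eps^{2k})$ & Theorem~\ref{thm:linear}\\
\hline
\end{tabular}
\end{table}

\subsection{Paper Overview}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:fptas} proves the main theorem. Section~\ref{sec:linear}, which is not needed for that proof, gives the variant that is linear in $n$.

\section{Preliminaries}\label{sec:prelim}

The demand rate of item $i$ is $d_i=s_i/k_i$. For a set $I$ of items we write $D_I=\sum_{i\in I}d_i$, and we let $D=\sum_{i=1}^n d_i$.

\begin{definition}
A \emph{schedule} of a set $I$ of items is a choice $t=(t_i)_{i\in I}$ of first reorder times $t_i\in\{1,\ldots,k_i\}$. It is \emph{complete} if $I=\{1,\ldots,n\}$.
\end{definition}

Item $i$ is reordered at the times congruent to $t_i$ modulo $k_i$. Starting from a reorder, its inventory at successive integer times is $k_id_i,(k_i-1)d_i,\ldots,d_i$. The \emph{inventory levels} of a schedule $t$ of $I$ are therefore
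\begin{equation}\label{eq:levels}
V_\ell(t)=\sum_{i\in I} d_i\,\bigl(k_i-((\ell-t_i)\bmod k_i)\bigr),\qquad \ell=1,\ldots,k.
\end{equation}
Inventory only falls between consecutive integer times, so the \emph{peak} of $t$ is $V(t)=\max_\ell V_\ell(t)$. The RSP asks for a complete schedule of least peak, and we denote this least peak by $V^*$. The coefficient of $d_i$ in \eqref{eq:levels} lies between $1$ and $k$. Hence
\begin{equation}\label{eq:range}
D_I\le V_\ell(t)\le kD_I,\qquad\text{and in particular}\qquad V^*\ge D.
\end{equation}

We take $\eps$ to be rational. Running times count arithmetic operations, including floors, and array accesses. Every inventory level is a multiple of $1/k$ and is at most $\sum_i s_i$, so for constant $k$ all the numbers used below have polynomial bit length.

\section{An FPTAS for the RSP with constant joint cycle length}\label{sec:fptas}

The algorithm enumerates schedules one item at a time. Among schedules with nearly the same inventory levels it keeps only one.

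\subsection{The trimming of a list of schedules}

Let $T>0$. The \emph{label} of a schedule $t$ at scale $T$ is the integer vector
\[
\bigl(\lfloor V_1(t)/T\rfloor,\ldots,\lfloor V_k(t)/T\rfloor\bigr).
\]
To \emph{trim} a list of schedules of $I$ at scale $T$ is to keep one schedule, chosen arbitrarily, for each label that occurs in the list.

\begin{lemma}\label{lem:trim}
Let $I$ be a set of items, and take labels at scale $T$.
\begin{enumerate}
\item[(a)] The schedules of $I$ have at most $(1+kD_I/T)^k$ different labels.
\item[(b)] If the restriction of a complete schedule to $I$ is replaced by a schedule of $I$ with the same label, then the peak increases by less than $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:range}, each entry of a label is an integer between $0$ and $kD_I/T$.

(b) In each level \eqref{eq:levels} of the complete schedule, the total contribution of the items in $I$ changes by less than $T$, and the contribution of the other items does not change.
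\end{proof}

\subsection{The algorithm and its running time}\label{sec:alg}

Given $\eps>0$, set $T=\eps D/n$.
\begin{enumerate}
\item Let the list $L_0$ consist of the empty schedule.
\item For $h=1,\ldots,n$, extend every schedule in $L_{h-1}$ by every choice of $t_h\in\{1,\ldots,k_h\}$. Trim these \emph{candidates} at scale $T$, and call the resulting list $L_h$.
\item Return a schedule of least peak in $L_n$.
\end{enumerate}

By Lemma~\ref{lem:trim}(a), each list has at most $M=(1+kn/\eps)^k$ members, so each iteration has at most $kM$ candidates. We store a schedule as its $k$ levels, its last reorder time $t_h$, and a pointer to the schedule that it extends. We trim by writing the candidates into an array of at most $M$ cells, indexed by the labels. Each candidate then costs $O(k)$ operations, and the output is read off by following $n$ pointers. The total time is $O(k^2nM)$.

\subsection{The $(1+\eps)$-approximation bound}

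\begin{theorem}\label{thm:main}
For every instance of the RSP and every $\eps>0$, the algorithm returns a complete schedule of peak at most $(1+\eps)V^*$ in time $O\bigl(k^2n(1+kn/\eps)^k\bigr)$. For constant $k$ it is thus an FPTAS, with running time $O(n^{k+1}/\eps^k)$ when $\eps\le1$.
\end{theorem}

\begin{proof}
The running time was established above. We show by induction on $h$ that some member of $L_h$ extends to a complete schedule of peak at most $V^*+hT$.

For $h=0$, take an optimal schedule. For $h\ge1$, let $t$ be a complete schedule of peak at most $V^*+(h-1)T$ that extends a member of $L_{h-1}$. The restriction of $t$ to $\{1,\ldots,h\}$ is a candidate in iteration $h$. Replace it by the member of $L_h$ with the same label. By Lemma~\ref{lem:trim}(b), the new complete schedule has peak at most $V^*+hT$, as required.

Taking $h=n$ and using \eqref{eq:range}, we see that $L_n$ contains a schedule of peak at most
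\[
V^*+nT=V^*+\eps D\le(1+\eps)V^*. \qedhere
\]
\end{proof}

\section{A variant with running time linear in the number of items}\label{sec:linear}

The factor $n^k$ in Theorem~\ref{thm:main} comes from dividing the permitted error among $n$ successive trimmings. Merging groups of items in pairs allows shorter lists.

\subsection{The pairwise merging algorithm}

Let $H=\lceil\log_2 n\rceil$. For $h=0,\ldots,H$, the \emph{blocks of round $h$} are obtained by cutting $1,\ldots,n$ into consecutive groups of $2^h$ items, the last of which may be smaller. Each block of round $h\ge1$ is the union of one or two blocks of round $h-1$, which we call its \emph{parts}. Round $H$ has a single block. For $h\ge1$ set $\delta_h=\eps/(h(h+1))$, so that $\sum_{h\ge1}\delta_h=\eps$.
\begin{enumerate}
\item In round $0$, the list of the block $\{i\}$ consists of all its $k_i$ schedules.
\item In round $h=1,\ldots,H$, the candidates of a block $I$ are all the schedules formed by taking one member from the list of each of its parts. Trim them at scale $\delta_hD_I$ to obtain the list of $I$.
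\item Return a schedule of least peak in the list of round $H$.
\end{enumerate}

\subsection{The approximation bound and the running time}

\begin{theorem}\label{thm:linear}
For every instance of the RSP and every $0<\eps\le1$, the pairwise merging algorithm returns a complete schedule of peak at most $(1+\eps)V^*$. Its running time is $O(n/\eps^{2k})$, where the implied constant depends only on $k$.
\end{theorem}

\begin{proof}
We claim that for each $h$ there is a complete schedule of peak at most $V^*+(\delta_1+\cdots+\delta_h)D$ whose restriction to every block of round $h$ is in the list of that block. For $h=0$, take an optimal schedule. Given such a schedule for round $h-1$, its restriction to each block $I$ of round $h$ is a candidate of $I$. Replace these restrictions, one block at a time, by the retained candidates with the same labels. By Lemma~\ref{lem:trim}(b), the peak increases by at most $\sum_I\delta_hD_I=\delta_hD$, which proves the claim. Taking $h=H$ shows that the output has peak at most $V^*+\eps D\le(1+\eps)V^*$.

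For the running time, let $M_h=(3kh^2/\eps)^k$ for $h\ge1$. By Lemma~\ref{lem:trim}(a), a block of round $h$ has at most $(1+k/\delta_h)^k\le M_h$ labels. The lists of its parts also have at most $M_h$ members each, because $M_h$ increases with $h$ and the lists of round $0$ have at most $k\le M_1$ members. So the block has at most $M_h^2$ candidates. We store each candidate as its levels and at most two pointers, and we trim with an array as in Section~\ref{sec:alg}. The block then costs $O(kM_h^2)$ operations.

Since $2^h<2n$, round $h$ has $\lceil n/2^h\rceil\le 2n/2^h$ blocks. Rounds $1,\ldots,H$ therefore take time of order at most
\[
\sum_{h=1}^{H}\frac{n}{2^h}\,kM_h^2\ \le\ \frac{n}{\eps^{2k}}\cdot k(3k)^{2k}\sum_{h=1}^{\infty}\frac{h^{4k}}{2^h}.
\]
The last series converges, and its sum depends only on $k$. Round $0$ and the recovery of the output from the pointers take a further $O(k^2n)$ operations.
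\end{proof}

\section{Concluding Remarks}

For constant joint cycle length, the FPTAS theorem of Hochbaum and Rao follows from trimming the vector of inventory levels. The proof makes no distinction between the single-cycle and multi-cycle cases, because the shape of the inventory of an item enters the approximation bound and the list sizes only through \eqref{eq:range}. In both of our schemes the exponent of $1/\eps$ grows with $k$, and neither gives a polynomial time bound when $k$ is part of the input. For approximation schemes in that setting we refer to \cite{AS,HR19}.

\end{document}
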